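# The Population Threshold for Accelerating Identity-Matrix Evolution Strategies by Extrapolation on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direction adaptation evolution strategy (`DAES`) of Kimiaei and Yousefi freezes the adaptation matrix at the identity and relies on recombination and extrapolation. We determine how much a redesign of these two phases can gain on convex quadratics. We consider all strategies that move, at each iteration, in the span of $m$ fresh Gaussian directions in $\mathbb R^n$, and that see these directions only through function values and their Gram matrix. Let the condition number $\kappa\ge2$ satisfy $(m+\log\kappa)\log\kappa\le c_0n$ for a small absolute constant $c_0$. With exact values, the optimal worst-case number of iterations for relative accuracy $\varepsilon\le1/4$ is then, up to constant factors,

$$\frac{n\kappa}{m}\,\exp\Big(-\Theta\Big(\sqrt{(m+\log\kappa)\log^3\kappa\,/\,n}\Big)\Big)\log\frac1\varepsilon .$$

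The lower bound holds even for strategies tuned to the objective. The upper bound comes from a nonmonotone extrapolation schedule that uses a histogram of the Hessian spectrum and, if $m<\frac1{10}\log\kappa$, the gradient norm. In this range, acceleration therefore begins when $m+\log\kappa$ passes the order $n/\log^3\kappa$. Strategies that never increase the objective gain only a constant factor whenever $m+\log\kappa\le c_0n$. Under that condition, none of the three complexity orders reported for `DAES` can be improved.

**Keywords:** Derivative-Free Optimization, Evolution Strategy, Extrapolation, Population Size, Lower Complexity Bounds

## 1 Introduction

We study the derivative-free optimization (DFO) problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has an $L$-Lipschitz gradient $g$ and minimum value $\underline f$. An oracle returns values $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\omega$.

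Kimiaei and Yousefi [1] solve (1) by `DAES`. Each iteration draws $m=\lambda/2$ Gaussian directions, ranks $\lambda$ symmetric mutation points, recombines them into one direction, and extrapolates along it under a sufficient decrease test. Under their angle hypotheses, with an angle constant of order $n^{-1/2}$, their Theorems 4 and 7 give the orders $n\varepsilon^{-2}$, $n\varepsilon^{-1}$ and $n\mu^{-1}\log\varepsilon^{-1}$ for nonconvex, convex and $\mu$-strongly convex objectives.

These are also the orders of plain random search. Yet the experiments in [1] show clear gains from recombination and extrapolation, and long steps are known to accelerate gradient descent. We ask whether better versions of these two phases can improve the orders while the matrix remains the identity.

### 1.1 Related work

The closest lower bound is due to Jägersküpper [2]. On an ill-conditioned quadratic with two eigenvalues, the (1+1) evolution strategy (ES) needs $\Theta(n\kappa)$ evaluations to halve the function value. We reuse that instance for descent strategies. Lower bounds for arbitrary step lengths [3], and for the (1+1)-ES on wider function classes [4, 5], capture the factor $n$ but do not grow with $\kappa$. For weighted recombination on quadratics, [6] analyzes the gain of a single step. A one-step analysis of $f$ cannot exclude uphill steps that pay off later.

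For unrestricted randomized methods, Xia and Yuan proved the nonconvex lower bound $\Omega(nT)$ when $n\gtrsim T\log T$, where $T=L(f(x^0)-\underline f)/\varepsilon^2$; see the account in [7]. Our corresponding bound concerns a narrower class of methods. It holds on convex quadratics and, for descent strategies, allows $T$ to be exponential in $n$. On quadratics some restriction is needed, since random directions combined with momentum achieve the order $n\sqrt\kappa\log(1/\varepsilon)$ [8].

With exact gradients, step-sizes alone give acceleration. This goes back to Young [9] for quadratics, and stable fractal orderings of such steps are studied in [10, 11]. Silver step-sizes accelerate on all smooth strongly convex functions [12], and lower bounds for predetermined schedules appear in [13, 14]. We borrow from this literature the idea of nesting long steps recursively. The new difficulty is that a long step along random directions puts error into every eigenspace.

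### 1.2 Our contribution

We define a class of *isotropic strategies* that allows arbitrary recombination, line search and step-size adaptation. Its complexity on quadratics is governed by

$$\Xi:=\sqrt{\frac{(m+\log\kappa)\log^3\kappa}{n}}.\tag{2}$$

- If $(m+\log\kappa)\log\kappa\le c_0n$, no isotropic strategy improves the worst-case count $(n\kappa/m)\log(1/\varepsilon)$ by more than a factor $Ce^{C\Xi}$ (Theorem 1).
- In the same range, a schedule tuned to the objective gains a factor $ce^{c\Xi}$ (Theorem 2).
- A version that uses only $L$ and $\mu$ gains a factor $c\kappa^{c\sqrt{m/n}}$. For $m\le n/4096$ and error measured in expectation, this exponent has the best order among predetermined step-sizes (Proposition 2).
- If $m+\log\kappa\le c_0n$, descent strategies gain only a constant factor. This gives lower bounds for `DAES` that match its three orders (Corollary 1).

To our knowledge, no earlier lower bound growing with $\kappa$ covers arbitrary nonmonotone recombination, and the threshold (2) is new. The constants are not optimized, so the results describe orders of growth in high dimension.

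### 1.3 Notation and Organization

We write $[K]=\{1,\dots,K\}$ and $[K]_0=\{0,\dots,K\}$. Norms are Euclidean, and logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constant $c_0\le1$ is fixed and sufficiently small.

Section 2 defines the class of strategies and the new schedule. Section 3 proves the lower and upper bounds and applies them to `DAES`. Section 4 concludes.

## 2 Isotropic Strategies and Nested Extrapolation

**Assumption 1** ($\mathbf{A_Q}$). *We have $n\ge2$, $m\in[n]$, and $f(x)=\frac12(x-\underline x)^TH(x-\underline x)$, where $H$ is symmetric, $\mu I\preceq H\preceq LI$, and $\kappa:=L/\mu\ge2$. Function values are exact. The target is $f(x)\le\varepsilon\Delta$, where $\Delta:=f(x^0)>0$ and $0<\varepsilon\le1/4$.*

This assumption holds throughout. The exact oracle is admissible for every $\omega$, so our lower bounds also apply to noisy DFO. Except in Corollary 1, we translate so that $\underline x=0$.

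### 2.1 Isotropic Strategies

**Definition 1** *An **isotropic strategy** with $m$ directions generates*

$$x^{\ell+1}=x^\ell+Z^\ell\xi^\ell,$$

*where $Z^\ell\in\mathbb R^{n\times m}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the past. The vector $\xi^\ell\in\mathbb R^m$ is a measurable function of the past, the Gram matrix $(Z^\ell)^TZ^\ell$, the whole function $\xi\mapsto f(x^\ell+Z^\ell\xi)$, and independent randomness. The rule may be chosen with full knowledge of $f$. It is a **descent strategy** if $f(x^{\ell+1})\le f(x^\ell)$ always holds.*

The class contains symmetric and orthogonalized sampling, recombination with weights of any sign, cumulative step-size adaptation, and exact or nonmonotone searches in the sampled subspace. It excludes moves along stored directions, such as momentum or averaging of iterates.

**Remark 1** *The restriction on the information about $Z^\ell$ is necessary. A rule that saw $(Z^\ell)^T(x^\ell-\underline x)$ could move to the point of the subspace nearest to $\underline x$. This multiplies the mean squared distance by $1-m/n$ for every $\kappa$.*

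We now construct one member of the class, the nested extrapolation evolution strategy (`NEES`).

### 2.2 Mutation and Recombination Phases

For a column $z$ of $Z$ and any $\alpha>0$, a symmetric pair gives

$$z^Tg(x)=\frac{f(x+\alpha z)-f(x-\alpha z)}{2\alpha}.$$

Noise would change this quotient by at most $\omega/\alpha$, which a large $\alpha$ makes arbitrarily small. Thus $2m$ evaluations determine $Pg$, where $g=g(x)$ and $P=Z(Z^TZ)^{-1}Z^T$.

If $g=0$, no move is made. Otherwise put $U:=\|Pg\|^2/\|g\|^2$. We use two recombination directions.

- The **plain direction** is $\hat g=(n/m)Pg$.
- The **screened direction** has a real parameter $\hat m\in(m,n/2]$. The strategy stays at $x$ until an iteration has $U\ge\hat m/n$, and then takes $\hat g=Pg/U$.

**Lemma 1** *Both directions have mean $g$. Their covariance matrices are at most $(2/m)\|g\|^2I$ and $(2/\hat m)\|g\|^2I$, respectively. A screened direction takes at most $Ce^{4\hat m}$ iterations in expectation.*

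*Proof* By rotational invariance, $U$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law, with $U=1$ if $m=n$. Given $U$, the vector $Pg-Ug$ is uniform on the sphere of radius $\sqrt{U(1-U)}\|g\|$ in $g^\perp$. The claims for the plain direction follow from

$$\mathbb EU=\frac mn,\qquad \operatorname{Var}U\le\frac{2m}{n^2},\qquad \mathbb E\,U(1-U)\le\frac mn\Big(1-\frac mn\Big).$$

For the screened direction, $\hat g-g$ is centered and isotropic in $g^\perp$. Its squared norm is at most $(n/\hat m)\|g\|^2$, which gives the covariance bound.

Finally, $U$ stochastically dominates $z_1^2/\|z\|^2$ for $z\sim\mathcal N(0,I_n)$. This ratio is at least $\hat m/n$ when $z_1^2\ge4\hat m$ and $\sum_{k>1}z_k^2\le2n$. These independent events have probabilities at least $ce^{-4\hat m}$ and $1/2$. □

### 2.3 Extrapolation Phase

We use step-sizes $h_0,h_1,\dots$ and call $r$ the *level* of $h_r$. Define finite sequences by

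$$\mathsf B_0=(h_0),\qquad \mathsf C_r=\mathsf B_0^{2^{r-1}}\mathsf B_1^{2^{r-2}}\cdots\mathsf B_{r-1},\qquad \mathsf B_r=\overleftarrow{\mathsf C_r}\,(h_r)\,\mathsf C_r\qquad(r\ge1).\tag{3}$$

Products denote concatenation, and the arrow denotes reversal. Each $\mathsf B_r$ is a palindrome. After a long step, the schedule restarts from its shortest steps and readmits longer ones slowly.

Let $T_r$ be the sum of the entries of $\mathsf C_r$. The sequence $\mathsf C_{r+1}$ contains each block of $\mathsf C_r$ twice, followed by $\mathsf B_r$. Hence $\mathsf C_r$ has $(4^r-1)/3$ entries, and

$$T_1=h_0,\qquad T_{r+1}=4T_r+h_r.\tag{4}$$

With $\eta:=10^{-3}$, we set $h_0=\eta^2m/(nL)$ and $h_r=\chi_rT_r$ for $r\ge1$.

The extrapolation factors $\chi_r$ are limited by the spectrum. Fix $\hat m\in[m,n]$. For $0\le i\le\lfloor\log_2\kappa\rfloor$, let $\mu_i=2^i\mu$, and let $\nu_i$ count the eigenvalues of $H$ in $[\mu_i,2\mu_i)$. Define

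$$p_i:=1+\frac{2\nu_i}{\hat m}+\frac{2^{-i}n}{\hat m},\qquad \Pi(T):=\sum_ip_i\min\Big\{\mu_iT,\frac1{\mu_iT}\Big\}^{1/2}.$$

Since $\sum_i(p_i-1)\le4n/\hat m$, summing geometric series gives

$$\sum_ip_i\mu_i\le\frac{6Ln}{\hat m},\qquad \sum_i\frac{p_i}{\mu_i}\le\frac{6n}{\mu\hat m},\qquad \Pi(T)\le\frac{11n}{\hat m}.\tag{5}$$

We require

$$0\le\chi_r\le\min\{1,\ \eta\,\Pi(T_r)^{-1/2}\}.\tag{6}$$

This condition is not circular, because $T_r$ depends only on $\chi_1,\dots,\chi_{r-1}$.

### 2.4 The `NEES` Algorithm

**Algorithm 1** `NEES`

1. Choose one of the following variants.
   - **(V1)** Take $\hat m=m$, $\chi_r=\eta\sqrt{m/(11n)}$, and plain directions.
   - **(V2)** Take $\hat m=m$, the largest $\chi_r$ allowed by (6), and plain directions.
   - **(V3)** Take $\hat m=\frac1{10}\log\kappa$, assumed to lie in $(m,n/2]$, and put $r_0=\lceil\frac12\log_5\kappa\rceil$. Below level $r_0$, use $\chi_r=0$ and plain directions. From level $r_0$ on, use the largest $\chi_r$ allowed by (6) and screened directions.
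2. Let $J$ be the largest $r$ with $\mu T_r\le1$, and let $M=\lceil20\log(1/\varepsilon)\rceil$.
3. For each entry $s$ of $\mathsf C_J\mathsf B_J^M\overleftarrow{\mathsf C_J}$ in turn, compute $\hat g$ and set $x:=x-s\hat g$.

All three variants are isotropic strategies and satisfy (6). Variant (V1) needs only $L$ and $\mu$. Variant (V2) also needs the counts $\nu_i$, and (V3) needs $\|g(x)\|$ as well. By (4),

$$\mu T_J>1/5,\qquad J\ge\log_5\kappa.\tag{7}$$

## 3 Analytical Study of Isotropic Strategies

We use the following standard facts.

**(F1)** Let $Z$ be a standard Gaussian $k\times m$ matrix with $m\le k$. Its singular values lie within $\sqrt m+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. Also, $\mathbb P(\|a\|>\sqrt m+t)\le e^{-t^2/2}$ for $a\sim\mathcal N(0,I_m)$ [15].

**(F2)** Suppose that a probability measure on a ball has density proportional to $e^{-V}$, with $\nabla^2V\succeq I/4$. Then $\operatorname{Var}\psi\le4\,\mathbb E\|\nabla\psi\|^2$ for every smooth $\psi$ [16].

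**(F3)** A nonnegative supermartingale that starts at $1$ reaches a level $t>0$ with probability at most $1/t$ (Ville's inequality).

### 3.1 Lower Complexity Bounds

#### 3.1.1 The Hard Quadratic

Fix an integer $K\ge1$, and put $q=\kappa^{1/K}$ and $d=\lfloor n/(2K)\rfloor$. Split $x$ into blocks $x_0,\dots,x_K$ of dimensions $n_0=n-Kd\ge n/2$ and $n_1=\dots=n_K=d$. Define

$$f(x)=\frac12\sum_{i=0}^KL_i\|x_i\|^2,\qquad L_i=Lq^{-i}.\tag{8}$$

**Assumption 2** ($\mathbf{A_D}$). *With $R:=\sqrt m+2\sqrt{\log(n\kappa)}$, we have $d\ge2^{23}R^2$. Equivalently, $\theta:=64R\sqrt{2/d}\le1/32$.*

Set

$$\beta_K=1,\qquad \beta_i=32\theta\sum_{k>i}\beta_k\quad(0<i<K),\qquad \beta_0=\sum_{k\ge1}\beta_k=(1+32\theta)^{K-1}=:\Lambda.\tag{9}$$

Let $w_i=\beta_iq^i/S$, where $S=\sum_i\beta_iq^i\ge\kappa$. Our potential is the weighted geometric mean

$$\Psi(x):=\prod_{i=0}^K\Big(\frac{L_i\|x_i\|^2}{2w_i}\Big)^{w_i}\le f(x).$$

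We choose $x^0$ with $L_i\|x^0_i\|^2=2w_i\Delta$, so that $\Psi(x^0)=f(x^0)=\Delta$.

Let $\phi(t):=t^2/(1+t^2)$. The next lemma will show that the progress of a long step on the flat blocks is cancelled by the error it creates in a steeper block.

**Lemma 2 (Long Steps)** *Let $q\le4$, and define the weights by (9) with any $\theta\in(0,1/32]$. Suppose that $v\ge1$, $\tau_i\ge vq^{-i}$, and*

$$e_i\le-\frac{\phi(\tau_i)}2+\frac{\theta vq^{-i}}{1+\tau_i^2},\qquad i\in[K]_0.$$

*Then $\sum_iw_ie_i\le0$.*

*Proof* Let $k$ be the largest index in $[K]_0$ with $vq^{-k}\ge1$. For $i\le k$ we have $\tau_i\ge1$, so $e_i\le\phi(\tau_i)(\theta-\frac12)\le-\frac18$. This settles the case $k=K$. Otherwise $v<4q^k$, and

$$S\sum_iw_ie_i\le-\frac{\beta_kq^k}8+\theta v\sum_{i>k}\beta_i\le\frac{q^k}8\Big(-\beta_k+32\theta\sum_{i>k}\beta_i\Big)\le0.\qquad\square$$

We also need the elementary inequality

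$$\frac1{1+2X+t^2}\le1-\frac{\phi(t)}2-\frac{2X}{(1+t^2)^2}\qquad\text{for }|X|\le t/4.\tag{10}$$

To see it, put $D=1+t^2$. The left side equals $1-\phi(t)-2X/D^2+4X^2/(D^2(D+2X))$. The last term is at most $\phi(t)/3$, because $D+2X\ge3D/4$.

#### 3.1.2 The Information in One Population

Condition on the past, and suppose that all blocks of the current point $x$ are nonzero. Let $Z_i$ be the row blocks of $Z$, and put

$$W_i=Z_i^TZ_i,\qquad a_i=\frac{Z_i^Tx_i}{\|x_i\|},\qquad \gamma_i=L_i\|x_i\|,\qquad b=\sum_i\gamma_ia_i.$$

The pairs $(a_i,W_i)$ are independent, and $a_i\sim\mathcal N(0,I_m)$. Moreover,

$$Z^TZ=\sum_iW_i,\qquad f(x+Z\xi)=f(x)+b^T\xi+\frac12\sum_iL_i\,\xi^TW_i\xi.\tag{11}$$

Hence the chosen vector $\xi$ is measurable with respect to the $\sigma$-algebra $\mathcal G$ generated by $b,W_0,\dots,W_K$ and the auxiliary randomness.

Fix $j$ with $\gamma_j=\gamma:=\max_i\gamma_i$, and put $\bar\gamma_i=\gamma_i/\gamma$. Let $y_j=a_j$, and let $y_i=a_j+\bar\gamma_ia_i$ for $i\ne j$. Define the events

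$$\mathcal W=\{\tfrac12n_iI\preceq W_i\preceq2n_iI\text{ for all }i\},\qquad \mathcal A_i=\{\|a_i\|\le R,\ \|y_i\|\le2R\}.$$

By (F1) and ($\mathbf{A_D}$),

$$\mathbb P(\|a_i\|>R)\le(n\kappa)^{-2},\qquad \mathbb P(\mathcal W^c)\le2(K+1)e^{-d/128}\le(n\kappa)^{-2}.$$

The event $\mathcal A_i$ holds whenever $\|a_i\|,\|a_j\|\le R$. Therefore

$$\mathbb P\big((\mathcal W\cap\mathcal A_i)^c\big)\le3(n\kappa)^{-2}.\tag{12}$$

Finally, let $Y_i=\mathbb E[\|y_i\|\mathbf 1_{\mathcal A_i}\mid\mathcal G]$. Then $Y_i\le2R$ and $\mathbb EY_i^2\le2m$.

The next lemma says that the population reveals a block only in proportion to its share of the gradient. This remains true although the strategy sees all curvatures in the subspace.

**Lemma 3 (Conditional Drift)** *Under ($\mathbf{A_D}$), on the event $\mathcal W$,*

$$\big\|\mathbb E[a_i\mathbf 1_{\mathcal A_i}\mid\mathcal G]\big\|\le16\,\bar\gamma_iY_i,\qquad i\in[K]_0.$$

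*Proof* The case $i=j$ is immediate, so let $i\ne j$.

By rotational invariance, given $W_k$, the vector $W_k^{-1/2}a_k$ is distributed as the first $m$ coordinates of a uniform unit vector in $\mathbb R^{n_k}$. Thus $a_k$ has conditional density proportional to $e^{-V_k}$, where

$$V_k(a)=-\frac{n_k-m-2}2\log(1-s),\qquad s=a^TW_k^{-1}a<1.$$

Its Hessian is

$$\nabla^2V_k(a)=(n_k-m-2)\Big(\frac{W_k^{-1}}{1-s}+\frac{2W_k^{-1}aa^TW_k^{-1}}{(1-s)^2}\Big).$$

On $\mathcal W$ and for $\|a\|\le3R$, we have $s\le18R^2/d\le1/5$. Since $W_k^{-1}aa^TW_k^{-1}\preceq sW_k^{-1}$, it follows that

$$\tfrac14I\preceq\nabla^2V_k(a)\preceq4I.\tag{13}$$

Now condition on all $W_k$, all $a_k$ with $k\notin\{i,j\}$, the auxiliary randomness, and $y_i=y$ with $\|y\|\le2R$. These data determine $b$, so they refine $\mathcal G$. For $t\in[0,1]$, let $\mathbb E_t$ refer to the density on $\{\|a\|\le R\}$ proportional to

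$$\exp\big(-V_i(a)-V_j(ty-\bar\gamma_ia)\big).$$

Given these data and $\mathcal A_i$, the law of $a_i$ is the one with $t=1$. The law with $t=0$ is symmetric, so $\mathbb E_0a=0$.

By (13), (F2) applies for every $t$. For a unit vector $e$, the Cauchy–Schwarz inequality then gives

$$\Big|\frac{d}{dt}\mathbb E_t\,e^Ta\Big|=\big|\operatorname{Cov}_t\big(e^Ta,\ y^T\nabla V_j(ty-\bar\gamma_ia)\big)\big|\le4\cdot4\bar\gamma_i\|y\|.$$

Hence $\|\mathbb E_1a\|\le16\bar\gamma_i\|y\|$. Multiply by the conditional probability of $\mathcal A_i$ and take the expectation given $\mathcal G$. □

#### 3.1.3 Decrease of the Potential

**Proposition 1 (One-Step Bound)** *Assume ($\mathbf{A_D}$). Suppose that either $q\le4$, or $K=1$ and the strategy is a descent strategy. Then all blocks of $x^+=x+Z\xi$ are almost surely nonzero, and*

$$\mathbb E\,\frac{\Psi(x)}{\Psi(x^+)}\le1+\rho,\qquad \rho:=\frac{2^{16}\Lambda m}{n\kappa}.$$

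*Proof* Put $X_i=a_i^T\xi/\|x_i\|$ and $t_i=\|Z_i\xi\|/\|x_i\|$. The variable $t_i$ is $\mathcal G$-measurable. We have

$$Q_i:=\frac{\|x_i\|^2}{\|x_i^+\|^2}=\frac1{1+2X_i+t_i^2},\qquad \frac{\Psi(x)}{\Psi(x^+)}=\prod_iQ_i^{w_i}\le\sum_iw_iQ_i.$$

We first bound the contribution of the failure events. Let $\zeta_i^2=a_i^TW_i^{-1}a_i$, which has the $\mathrm{Beta}(m/2,(n_i-m)/2)$ law. Since $|X_i|\le\zeta_it_i$, we have $Q_i\le(1-\zeta_i^2)^{-1}<\infty$ almost surely. Moreover,

$$\mathbb EQ_i^2\le\frac{(n_i-2)(n_i-4)}{(n_i-m-2)(n_i-m-4)}\le4.$$

By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[Q_i\mathbf 1_{(\mathcal W\cap\mathcal A_i)^c}\big]\le\frac4{n\kappa}.\tag{14}$$

Next, define the $\mathcal G$-measurable quantities

$$u=L\|\xi\|/\gamma,\qquad v=u\sqrt{d/2},\qquad \tau_i=uq^{-i}\sqrt{n_i/2}\ \ge vq^{-i}.$$

On $\mathcal W$ we have $t_i\ge\tau_i$, because $\|x_i\|\le\gamma/L_i$. Lemma 3 gives $|\mathbb E[X_i\mathbf 1_{\mathcal A_i}\mid\mathcal G]|\le16Y_iuq^{-i}$. On $\mathcal W\cap\mathcal A_i$ we have $\zeta_i^2\le2R^2/d\le1/16$, so (10) applies. Consequently, on $\mathcal W$,

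$$\mathbb E[Q_i\mathbf 1_{\mathcal A_i}\mid\mathcal G]\le1+e_i,\qquad e_i:=-\frac{\phi(\tau_i)}2+\frac{32Y_iuq^{-i}}{1+\tau_i^2}.\tag{15}$$

Note that $32Y_iu\le64Ru=\theta v$. Suppose first that $q\le4$.

**Case 1.** If $v\ge1$, Lemma 2 gives $\sum_iw_ie_i\le0$.

**Case 2.** If $v<1$, put $\bar Y=\sum_i\beta_iY_i/(2\Lambda)$, a convex combination of the $Y_i$. Keeping only the negative term of block $0$, we get

$$S\sum_iw_ie_i\le\Lambda\big(-\tfrac12\phi(\tau_0)+64u\bar Y\big).$$

If $\tau_0\ge1$, the bracket is at most $-\frac14+2\theta<0$. If $\tau_0<1$, then $\phi(\tau_0)\ge\tau_0^2/2\ge nu^2/8$, and the bracket is at most

$$-nu^2/16+64u\bar Y\le2^{14}\bar Y^2/n.$$

In both cases $\sum_iw_ie_i\le2^{14}\Lambda\bar Y^2/(n\kappa)$. Using $\mathbb E\bar Y^2\le2m$, (14) and (15), we obtain

$$\mathbb E\sum_iw_iQ_i\le1+\frac{2^{15}\Lambda m+4}{n\kappa}\le1+\rho.$$

For a descent strategy with $K=1$, replace $\mathcal W$ by $\mathcal W\cap\{\|b\|\le2R\gamma\}$, which still belongs to $\mathcal G$. The bound (12) remains valid, since $\|a_0\|,\|a_1\|\le R$ implies $\|b\|\le2R\gamma$. On this event, (11) and descent give $Ln_0\|\xi\|^2/4\le\|b\|\|\xi\|$. Hence $u\le8R/n_0$ and $v<1$. Only Case 2 occurs, and that case does not use $q\le4$. □

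**Theorem 1 (Lower Bounds)** *In each of the following cases, and for every $\Delta>0$, there are a quadratic satisfying ($\mathbf{A_Q}$) and a point $x^0$ with $f(x^0)=\Delta$ for which the stated bound holds for all $N$.*

*(i) If $(m+\log\kappa)\log\kappa\le c_0n$, every isotropic strategy satisfies*

$$\mathbb P\Big(\min_{\ell\le N}f(x^\ell)\le\varepsilon\Delta\Big)\le\varepsilon\exp\Big(Ce^{C\Xi}\,\frac{mN}{n\kappa}\Big).$$

*(ii) If $m+\log\kappa\le c_0n$, every descent strategy satisfies the same bound without the factor $e^{C\Xi}$.*

*Proof* We use (8). Whenever Proposition 1 applies, $(1+\rho)^{-\ell}\Delta/\Psi(x^\ell)$ is a nonnegative supermartingale that starts at $1$. Since $\Psi\le f$, (F3) bounds the probability by $\varepsilon(1+\rho)^N$. Both hypotheses force $n\ge1/c_0$.

(i) Take $K=\lfloor\log_2\kappa\rfloor$, so that $q<4$ and $d\ge n/(4K)$. Since $\log n\log\kappa\le\log^2n+\log^2\kappa$,

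$$\theta^2\le C\,\frac{(m+\log\kappa+\log n)\log\kappa}n\le C\Big(c_0+\frac{\log^2n}n\Big).$$

Thus ($\mathbf{A_D}$) holds for small $c_0$. Similarly, $\log n\log^3\kappa\le\log^4n+\log^4\kappa$ gives $\log\Lambda\le32\theta K\le C(\Xi+1)$.

(ii) Take $K=1$. Then $\Lambda=1$ and $\theta^2\le C(c_0+n^{-1}\log n)$, so ($\mathbf{A_D}$) holds again. □

The same weights give a stronger bound for step-sizes fixed without knowledge of the spectrum.

**Proposition 2 (Predetermined Step-Sizes)** *Let $m\le n/4096$, and fix real numbers $s_1,\dots,s_N$. For some $t\in[\mu,L]$, the steps $x:=x-s_k\hat g$ with plain directions on $f(x)=t\|x\|^2/2$ satisfy*

$$\mathbb Ef(x^N)\ge\Delta\exp\Big(-16\,\kappa^{93\sqrt{m/n}}\,\frac{mN}{n\kappa}\Big).$$

*Proof* Take $K=\lfloor\log_2\kappa\rfloor$, and use (9) with $\theta=2\sqrt{m/n}\le1/32$. Then $\Lambda\le\kappa^{93\sqrt{m/n}}$.

For $t=L_i$, a step of size $s$ multiplies $\mathbb Ef$ by $1/Q_i:=1-2sL_i+s^2L_i^2n/m$. Put $v=|s|L\sqrt{n/m}$ and $\tau_i=vq^{-i}$. By (10), the numbers $e_i:=Q_i-1$ satisfy the inequality in Lemma 2. Hence $\sum_iw_ie_i\le0$ if $v\ge1$. If $v<1$, then

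$$S\sum_iw_ie_i\le\Lambda(-v^2/4+2\theta v)\le4\Lambda\theta^2.$$

Thus $\prod_iQ_i^{w_i}\le1+16\Lambda m/(n\kappa)$ at every step. Multiplying over the steps proves the bound for a weighted geometric mean over $i$, and therefore for some $i$. □

### 3.2 Upper Complexity Bounds

Let $s_1,\dots,s_N$ be the step-sizes in Algorithm 1, and let $r(k)$ be the level of position $k$. Add two dummy positions $0$ and $N+1$ of level $J$. For $j<k$, define

$$\tau_{jk}=\tau_{kj}=\sum_{j<t<k}s_t,\qquad F_{jk}=F_{kj}=40\sum_i\frac{p_i\mu_i^2}{(1+\mu_i\tau_{jk})^3}.$$

Put $\sigma_0=(\hat m/m)h_0^2$, and $\sigma_r=h_r^2$ for $r\ge1$. The number $\sigma_r$ measures the sampling error created by a step of level $r$. The kernel $F_{jk}$ will bound the effect of an error created at step $j$ on the gradient at step $k$.

**Lemma 4 (Separation of Levels)** *For every position $j$, the quantities*

$$\delta_r(j):=\sigma_r\sum_{t\in[N]\setminus\{j\}:\ r(t)=r}F_{jt}$$

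*satisfy $\sum_{r\le r(j)}\delta_r(j)\le\delta:=1200\eta^2$.*

*Proof* Let $1\le r\le r(j)$. By (3), position $j$ is followed by $\mathsf C_{r(j)}$ unless $j=N+1$. It is preceded by the reversal of $\mathsf C_{r(j)}$ unless $j=0$. The initial blocks $\mathsf B_0,\dots,\mathsf B_{r-1}$ of $\mathsf C_{r(j)}$ contain no step of level $r$, and their entries sum to $2^{r(j)-r}T_r$. Hence

$$\tau_{jt}\ge2^{r(j)-r}T_r\qquad\text{if }r(t)=r,\ t\ne j.\tag{16}$$

In particular, two steps of level $r$ are at least $T_r$ apart.

On each side of $j$, the successive steps of level $r$ therefore lie at distances at least $D,D+T,D+2T,\dots$, where $D=2^{r(j)-r}T_r$ and $T=T_r$. For $r=0$ the same holds with $D=0$ and $T=h_0$. In both cases $\mu_iT\le1+\mu_iD$, so comparison with an integral gives

$$\sum_{k\ge0}\frac{\mu_i^2}{(1+\mu_i(D+kT))^3}\le\frac{3\mu_i}{2T(1+\mu_iD)^2},\qquad \delta_r(j)\le\frac{120\sigma_r}T\sum_i\frac{p_i\mu_i}{(1+\mu_iD)^2}.$$

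For $r=0$, (5) yields $\delta_0(j)\le720\eta^2$. For $r\ge1$, we use

$$\frac y{(1+Ay)^2}\le A^{-1/2}\min\{y,1/y\}^{1/2}\qquad(y>0,\ A\ge1)$$

with $y=\mu_iT_r$ and $A=2^{r(j)-r}$. Together with (6), this gives $\delta_r(j)\le120\eta^22^{-(r(j)-r)/2}$. The sum over $r$ is at most $(720+410)\eta^2$. □

A sampling error enlarges later gradients, and these create further sampling errors. To control this feedback, give a chain $t_0<t_1<\dots<t_{a+1}$, with $a\ge0$, the weight

$$F_{t_0t_1}\prod_{u=1}^a\sigma_{r(t_u)}F_{t_ut_{u+1}}.$$

Let $\Gamma_r(j,k)$ be the total weight of the chains from $j$ to $k$ whose interior positions have level at most $r$. Thus $\Gamma_{-1}(j,k)=F_{jk}$. The next proof applies the "3G inequality" technique of potential theory [17], one level at a time.

**Lemma 5 (Bounded Feedback)** *We have $\Gamma_J(0,N+1)\le2F_{0,N+1}$.*

*Proof* Let $j<t<k$, with $r(t)=r\le\min\{r(j),r(k)\}$. If $r\ge1$, then $s_t\le\tau_{jt}$ by (16). If $r=0$, then $\mu_is_t\le1$. In both cases

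$$1+\mu_i\tau_{jk}\le3\big(1+\mu_i\max\{\tau_{jt},\tau_{tk}\}\big).$$

Hence $\min\{F_{jt},F_{tk}\}\le27F_{jk}$, and so $F_{jt}F_{tk}\le27F_{jk}(F_{jt}+F_{tk})$. Summing over $t$ gives

$$\sum_{j<t<k:\ r(t)=r}F_{jt}\sigma_rF_{tk}\le27\big(\delta_r(j)+\delta_r(k)\big)F_{jk}\le54\delta F_{jk}.\tag{17}$$

We prove by induction on $r$ that, for all $j<k$ of level at least $r$,

$$\Gamma_r(j,k)\le\Big(1+216\sum_{r'=0}^r\big(\delta_{r'}(j)+\delta_{r'}(k)\big)\Big)F_{jk}\le2F_{jk}.\tag{18}$$

The second inequality follows from Lemma 4 and $432\delta\le1$. The first is trivial for $r=-1$.

For the induction step, cut each chain at its $a\ge1$ interior positions of level $r$, if it has any. By induction, the total weight of each of the $a+1$ pieces is at most twice the corresponding value of $F$. Summing out the cut positions from left to right with (17), we obtain

$$\Gamma_r(j,k)-\Gamma_{r-1}(j,k)\le27\big(\delta_r(j)+\delta_r(k)\big)F_{jk}\sum_{a\ge1}2^{a+1}(54\delta)^{a-1}.$$

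The series equals $4/(1-108\delta)\le8$, which proves (18). □

**Proposition 3 (Error Bound)** *The output of each variant of Algorithm 1 satisfies $\mathbb Ef(x)\le\varepsilon\Delta/4$.*

*Proof* Just before step $k$, let $G_k=\mathbb E\|g(x)\|^2$. Let $S_i^k$ be the mean squared norm of the component of $x$ with eigenvalues in $[\mu_i,2\mu_i)$. The index $N+1$ refers to the output. Then $G_k\le4\sum_i\mu_i^2S_i^k$.

Lemma 1 and the inequality $(1-y)^2\le e^{-2y}+y^2$ give

$$S_i^{k+1}\le e^{-2\mu_is_k}S_i^k+\Big(1+\frac{2\nu_i}{m_k}\Big)s_k^2G_k\le e^{-2\mu_is_k}S_i^k+p_i\sigma_{r(k)}G_k,$$

where $m_k=m$ at level $0$ and $m_k=\hat m$ otherwise. Initially, $S_i^1\le2\Delta/\mu_i\le p_i\sigma_*$ with $\sigma_*:=2\Delta\hat m/(\mu n)$. Unrolling the recursion yields

$$G_k\le4\sum_ip_i\mu_i^2\Big(\sigma_*e^{-2\mu_i\tau_{0k}}+\sum_{0<j<k}\sigma_{r(j)}G_je^{-2\mu_i\tau_{jk}}\Big).$$

Put $\hat G_k=e^{\mu\tau_{0k}}G_k$. We have $\mu\le\mu_i$, $\mu s_j\le1$, and $4e^{1-y}\le40(1+y)^{-3}$ for $y\ge0$. Therefore

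$$\hat G_k\le\sigma_*F_{0k}+\sum_{0<j<k}\hat G_j\sigma_{r(j)}F_{jk}.$$

Iterating this inequality and applying Lemma 5 gives

$$\hat G_{N+1}\le\sigma_*\Gamma_J(0,N+1)\le2\sigma_*F_{0,N+1}.$$

Let $T=\tau_{0,N+1}$. By (5), $F_{0,N+1}\le240n/(\hat m\mu T^3)$. Hence

$$\mathbb Ef(x)\le\frac{G_{N+1}}{2\mu}\le\frac{480}{(\mu T)^3}\,e^{-\mu T}\Delta.$$

Finally, (7) gives $\mu T\ge2M\mu T_J\ge8\log(1/\varepsilon)\ge8$. Thus $\mathbb Ef(x)\le\varepsilon^8\Delta\le\varepsilon\Delta/4$. □

**Theorem 2 (Upper Bounds)** *Under ($\mathbf{A_Q}$), `NEES` reaches $f(x)\le\varepsilon\Delta$ with probability at least $1/2$ within the following numbers of iterations.*

*(i) For (V1), at most $C\,\dfrac nm\,\kappa^{1-c\sqrt{m/n}}\log\dfrac1\varepsilon$.*

*(ii) If $\log\kappa\le n$, at most $C\,\dfrac{n\kappa}m\,e^{-c\min\{\Xi,\log\kappa\}}\log\dfrac1\varepsilon$, using (V2) when $m\ge\frac1{10}\log\kappa$ and (V3) otherwise.*

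*Proof* By (4), $T_J=4^{J-1}h_0\prod_{r<J}(1+\chi_r/4)$. Also, $T_J\le1/\mu$ and $\log(1+\chi/4)\ge\chi/5$ on $[0,1]$. Hence the number of steps satisfies

$$N\le(M+1)4^J\le C\,\frac{n\kappa}m\exp\Big(-\frac15\sum_{r=1}^J\chi_r\Big)\log\frac1\varepsilon.\tag{19}$$

In (V1) and (V2), each step is one iteration. In (V3), the recursion (3) shows that at most $(M+1)4^{J-r_0}$ steps have level at least $r_0$. By Lemma 1, each takes at most $C\kappa^{0.4}\le C4^{r_0}$ iterations in expectation. So in every variant the expected number of iterations is at most a constant times the right side of (19).

By Markov's inequality and Proposition 3, with probability at least $1/2$ the target is reached within four times this expectation. It remains to bound $\sum_r\chi_r$ from below.

(i) By (7), $\sum_r\chi_r\ge c\sqrt{m/n}\,\log\kappa$.

(ii) Since $T_{r+1}\ge4T_r$, summing two geometric series for each $i$ gives

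$$\sum_r\Pi(T_r)\le4\bar p,\qquad \bar p:=\sum_ip_i\le1+\log_2\kappa+4n/\hat m.$$

Let $r_0$ be as in (V3). There are $J'\ge\frac12\log_5\kappa$ indices $r$ with $r_0\le r\le J$. At least half of them satisfy $\Pi(T_r)\le8\bar p/J'$. Hence

$$\sum_r\chi_r\ge\frac{J'}2\min\Big\{1,\eta\sqrt{\frac{J'}{8\bar p}}\Big\}\ge c\min\Big\{\log\kappa,\sqrt{\frac{\hat m\log^3\kappa}n}\Big\}.$$

The claim follows from $\hat m=\max\{m,\frac1{10}\log\kappa\}\ge(m+\log\kappa)/11$. □

### 3.3 Optimal Complexity and Consequences for `DAES`

Let $N_{\rm iso}$ be the least $N$ with the following property. For every $f$ and $x^0$ satisfying ($\mathbf{A_Q}$), some isotropic strategy reaches $f(x)\le\varepsilon\Delta$ within $N$ iterations with probability at least $1/2$. Define $N_{\rm desc}$ in the same way for descent strategies.

**Theorem 3 (Complexity Bounds)** *Let $\kappa\ge2$ and $0<\varepsilon\le1/4$. If $(m+\log\kappa)\log\kappa\le c_0n$, then*

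$$c\,e^{-C\Xi}\,\frac{n\kappa}m\log\frac1\varepsilon\ \le\ N_{\rm iso}\ \le\ C\,e^{-c\Xi}\,\frac{n\kappa}m\log\frac1\varepsilon.$$

*If $m+\log\kappa\le c_0n$, then $N_{\rm desc}=\Theta\big((n\kappa/m)\log(1/\varepsilon)\big)$.*

*Proof* The lower bounds follow from Theorem 1 and $\log\frac1{2\varepsilon}\ge\frac12\log\frac1\varepsilon$. The first upper bound is Theorem 2(ii), since the hypothesis gives $\Xi\le\log\kappa\le n$.

For the second upper bound, use the standard subspace step $x^+=x-Pg/L$. It decreases $f$ by at least $\|Pg\|^2/(2L)$, so $\mathbb Ef(x^+)\le(1-m/(n\kappa))f(x)$. Markov's inequality completes the proof. □

In the first range of Theorem 3, the speed-up $N_{\rm desc}/N_{\rm iso}$ tends to infinity exactly when $\Xi$ does. For $m\ge\log\kappa$, this means $m\gg n/\log^3\kappa$. For a single direction, it means $\log\kappa\gg n^{1/4}$.

**Corollary 1** *Consider one of the following methods, run with exact values:*

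*(a) a descent strategy, where $m+\log\kappa\le c_0n$;*

*(b) an isotropic strategy, where $(m+\log\kappa)\log\kappa\le c_0n$ and $\Xi\le1$;*

*(c) `DAES` with $\lambda=2m$, any tuning parameters, and the step-sizes of [1, (4)–(5)] projected onto $[\alpha_{\min},\alpha_{\max}]$, where $m+\log\kappa\le c_0n$.*

*For each task below, assume that $\kappa\ge2$. Then there is a convex quadratic on which success with probability $1/2$ requires*

*(i) $\Omega(nL\Delta/(m\epsilon^2))$ iterations to reach $\|g\|\le\epsilon$ from initial gap $\Delta$, with $\kappa:=L\Delta/(2\epsilon^2)$;*

*(ii) $\Omega(nLD^2/(m\epsilon))$ iterations to reach $f-\underline f\le\epsilon$ when the initial level set lies within distance $D$ of $\underline x$, with $\kappa:=LD^2/(8\epsilon)$;*

*(iii) $\Omega((n\kappa/m)\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon\le1/4$ at condition number $\kappa$.*

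*Proof* Put $\mu=L/\kappa$. In (i), $\|g\|\le\epsilon$ implies $f\le\epsilon^2/(2\mu)=\Delta/4$. In (ii), take $\Delta=4\epsilon$, so that the level set has radius $\sqrt{2\Delta/\mu}=D$. Both tasks thus reduce to (iii) with $\varepsilon=1/4$. For (a) and (b), Theorem 1 bounds the success probability by $\varepsilon^{3/4}<0.36$ when $N\le c(n\kappa/m)\log(1/\varepsilon)$.

For (c), first replace every step-size produced by [1, (4)–(5)] with $\alpha_{\max}$. The normalization, ranking, triangular recombination and extrapolation then use the fresh directions only through their Gram matrix and function values in their span. Accepted steps decrease $f$. The modified method is therefore a descent strategy, and (a) applies to it.

Now translate the instance so that $\underline x=t(1,\dots,1)^T$. Before projection, the original step-sizes have the form

$$\big(\sigma\cdot\operatorname{median}|x/q_\alpha|\big)^{1/2},\qquad \sigma\ge\min\{1,\alpha_{\min}\}.$$

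Here $q_\alpha$ is either a sampled Gaussian vector or a vector whose norm is bounded by the tuning parameters. On the level set, every coordinate of $x$ is at least $t-\sqrt{2\Delta/\mu}$. As $t\to\infty$, the probability that all these step-sizes exceed $\alpha_{\max}$ during $N$ iterations therefore tends to $1$. On that event, `DAES` coincides with the modified method. For large $t$, its success probability is below $1/2$. □

Each iteration of `DAES` uses at least $2m$ evaluations, so its evaluation counts are at least $2m$ times these bounds. In the stated range they match the orders of [1] in dimension and accuracy, for every admissible population size. Table 1 collects the three regimes.

**Table 1** Best worst-case speed-up over $(n\kappa/m)\log(1/\varepsilon)$ iterations on quadratics, up to constant factors.

| Strategies | Range | Speed-up | Proved in |
|---|---|---|---|
| Descent strategies | $m+\log\kappa\le c_0n$ | $1$ | Theorem 3 |
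| Plain directions with step-sizes fixed from $L,\mu$; error in expectation | $m\le n/4096$ | $\kappa^{\Theta(\sqrt{m/n})}$ | Propositions 2 and 3, (19) |
| All isotropic strategies, tuned to $f$ | $(m+\log\kappa)\log\kappa\le c_0n$ | $e^{\Theta(\Xi)}$ | Theorem 3 |

## 4 Conclusion

We determined the complexity of identity-matrix evolution strategies on quadratics for $(m+\log\kappa)\log\kappa\le c_0n$, up to constant factors and the constant in front of $\Xi$. In this range, no choice of ranking, recombination or extrapolation improves the orders of `DAES` while descent is enforced. Without descent, extrapolation tuned to the objective gives an unbounded gain exactly when $m+\log\kappa\gg n/\log^3\kappa$. Below this threshold, a faster method must leave the class of Definition 1, for example through momentum or matrix adaptation.

Two questions remain open. Our upper bounds concern quadratics, and we do not know whether the gain persists for all smooth strongly convex functions. We also do not know whether the full gain $e^{c\Xi}$ can be obtained without prior information on the spectrum.
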